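\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theoremm}[lemma]{Theorem}
\newtheorem{corollaryy}[lemma]{Corollary}

\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\N}{\mathbb N}
\newcommand{\T}{{\cal T}}
\newcommand{\C}{{\cal C}}
\newcommand{\monus}{\mathbin{\dot-}}
\newcommand{\li}{\mathtt{i}}
\newcommand{\lo}{\mathtt{o}}
\newcommand{\eps}{\varepsilon}

\title{All--instances termination of chase is undecidable for
four single-head rules over two binary relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Gogacz and Marcinkowski proved that all--instances termination of chase is
undecidable for single-head Tuple Generating Dependencies of arity three.
Bednarczyk, Ferens and Ostropolski-Nalewaja lowered the arity to two. Neither
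theorem bounds the number of relations or of rules. We show that two binary
relations and four single-head rules are enough. Three of the rules are fixed,
and the fourth is a plain Datalog rule. The result holds for Oblivious,
Semi-Oblivious, Standard and Core Chase.

For Oblivious, Semi-Oblivious and all--paths Standard Chase this signature is
optimal. With one binary relation and any number of unary ones, the problem is
decidable for single-head rules (without constants or equality), whatever their
bodies. For these three versions of chase we thus determine exactly the
signatures over which the single-head problem is decidable.
\end{abstract}

\section{Introduction}

A Tuple Generating Dependency (a TGD, or a {\em rule}) is a formula
$$\Phi(\bar x,\bar y)\Rightarrow\exists\bar z\;\Psi(\bar x,\bar z),$$
whose body $\Phi$ and head $\Psi$ are conjunctions of relational atoms, without
constants or equality. The variables $\bar x$, which occur on both sides, form
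the {\em frontier}. A rule is {\em single-head} if $\Psi$ is one atom, and it
is a {\em Datalog rule} if $\bar z$ is empty. A {\em program} is a finite set
of rules.

The {\bf chase} repairs a finite database instance $D$ so that it satisfies a
program $\T$. It finds a match of a body and adds the head, inventing new
elements ({\em nulls}) for $\bar z$. Oblivious Chase does this once for every
match, and Semi-Oblivious Chase once for every value of the frontier [M09].
Standard Chase does it only if the head is not yet satisfied, so its behaviour
depends on the order of steps. Core Chase also removes redundant elements as it
goes. A chase that terminates produces a finite {\em universal model}: a model
of $D$ and $\T$ with a homomorphism, fixing $D$, into every such model. Core
Chase terminates exactly when a finite universal model exists [DNR08].

The {\bf all--instances termination problem} asks whether the chase of a given
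program terminates on every $D$. For Standard Chase we mean the all--paths
version: no instance admits an infinite sequence of steps.\footnote{For
single-head rules, an instance with an infinite sequence of steps also has a
fair infinite one [GMP20]. So it does not matter here whether fairness is
required.} Termination of Oblivious Chase implies termination of
Semi-Oblivious Chase, which implies that of Standard Chase, which implies that
of Core Chase.\smallskip

Gogacz and Marcinkowski [GM14] proved the problem undecidable for single-head
rules of arity three. For Oblivious Chase and arity two they proved
EXPSPACE-hardness and conjectured undecidability. The conjecture was confirmed
by Bednarczyk, Ferens and Ostropolski-Nalewaja [BFO20], whose theorem is the
closest predecessor of ours. Since then, termination of all fair Standard Chase
sequences has been shown $\Pi^1_1$-complete for multi-head rules [CGLT25], and
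the construction of [GM14] has been adapted to a class of programs with
decidable query entailment [LM26]. Positive results come from restricting the
joins in rule bodies, as in guarded, sticky or linear programs ([CGP15],
[CP19], [GMP20], [GLMO25]).

Arity cannot be lowered any further. But in [GM14] and [BFO20] the signature is
a part of the input, and there is no bound on the number of relations or of
rules. Usually one would dismiss the number of relations by coding them all as
gadgets in one graph. Here this is not so easy. A single-head rule builds a
gadget one edge at a time, and it must do so on every instance, including those
in which all gadgets look alike. As we will see, no such coding into one graph
exists.

\subsection{Our contribution}

Let $E$ and $J$ be binary relations, and let $\T_0$ be the following
program:\medskip

\noindent
\begin{tabular}{ll}
(e) & $E(x,x_1),E(x_1,x_2),E(x_2,x_3),E(x_3,y),J(x,y)\Rightarrow
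       \exists z\;E(z,x)$\\[1mm]
(d1)~~ & $E(x,y)\Rightarrow J(x,y)$\\[1mm]
(d2) & $E(x,x_1),E(x_1,y)\Rightarrow J(x,y)$
\end{tabular}\medskip

\noindent Our lower bound is:

\begin{theoremm}\label{lower}
It is undecidable (and r.e.-hard), for a given Datalog rule $\rho$ over
$\{E,J\}$ with head $J(x,y)$, whether the chase of $\T_0\cup\{\rho\}$
terminates on all instances. This holds for each of Oblivious, Semi-Oblivious,
Standard and Core Chase.
\end{theoremm}

So two binary relations, four rules and a single existential quantifier
suffice. The proof is in Section~\ref{sec:lower}. In Section~\ref{sec:upper} we
show that the second binary relation cannot be removed, even in exchange for
more rules and unary relations:

\begin{theoremm}\label{upper}
For programs of single-head TGDs over one binary relation and any number of
unary relations, all--instances termination is decidable for each of Oblivious,
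Semi-Oblivious and Standard Chase.
\end{theoremm}

Nothing is assumed here about the bodies, so transitivity and cartesian
products, for example, are allowed. One relation of higher arity can play the
parts of both $E$ and $J$ (Subsection~\ref{others}), and we obtain:

\begin{corollaryy}\label{dichotomy}
Let $\Sigma$ be a finite signature of relations of positive arity. For each of
Oblivious, Semi-Oblivious and Standard Chase, all--instances termination of
single-head TGDs over $\Sigma$ is undecidable if $\Sigma$ contains two binary
relations or a relation of arity at least three. Otherwise it is decidable.
\end{corollaryy}

\noindent
{\bf Upper bounds and open cases.} For Oblivious and Semi-Oblivious Chase the
problem of Theorem~\ref{lower} is r.e.-complete, by Lemma~\ref{well} below. We
do not know whether two or three single-head binary rules already give
undecidability. Theorem~\ref{upper} does not cover Core Chase, and we do not
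determine the complexity of the decidable case.

\section{Techniques}

Like [GM14], we study the chase on the {\em well of positivity}, a single
element of which every atom is true. The chase grows an $E$-path out of the
well. In [GM14] each element of this path runs a computation of its own, and an
extra argument of the relations keeps the computations apart. We have no extra
argument, and only one relation in which to store anything.\smallskip

\noindent
{\bf One set of numbers, shared by all elements.} Think of a $J$-atom as a jump
along the path, towards the well. Rules (d1) and (d2) provide jumps of lengths
1 and 2. Rule (e) lets an element have a child if it can jump to the place
where four $E$-steps would take it.\smallskip

\noindent
{\bf Example.} Run $\T_0$ on the well, and number the elements $0,1,2,\ldots$,
the well being $0$. Because of the loop $E(0,0)$, four steps from $0$, $1$ or
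$2$ end in the well, and each of these elements can jump there. Element $3$
cannot, so the chase stops. If we add the rule
$E(x,u),J(u,y)\Rightarrow J(x,y)$, then jumps of all lengths appear and the
path grows forever.\smallskip

Our whole computation lives in the set of lengths of those jumps that occur
arbitrarily far from the well. The rule $\rho$ justifies a jump from $x$ by
other jumps, which may be longer, but which start closer to the well. Every
chain of such justifications ends in the well, where everything is true. So, on
the level of lengths, circular and infinite justifications are valid, and
$\rho$ computes a {\em greatest} fixed point. This is how the presence of the
single length 4 can depend on infinitely many conditions.\smallskip

\noindent
{\bf Doing without union.} The conditions come from a theorem of Je\.z and
Okhotin on conjunctive grammars over one letter [JO10]. We store many sets of
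numbers in the residue classes of one set, and obtain unions by adding finite
sets. These two ideas are taken from work on equations over sets of numbers
([JO09], [JO11], [OR12]). There, however, constant sets are given for free,
while a conjunctive query has neither constant sets nor union. We build all we
need from the fact that lengths 1, 2 and 4 are present and 3 is missing.
Undecidability for programs with very few rules has a precedent in Datalog
boundedness [M99].\smallskip

\noindent
{\bf Shortcuts.} If there is only one binary relation, a jump cannot be told
from a step. An element that can jump to the well then looks like a child of
the well, and so it repeats the history of such a child, forever. Developing
this observation, we show that a terminating chase is almost a tree. Monadic
second order logic does the rest.

\section{Proof of Theorem \ref{lower}}\label{sec:lower}

We write $\N_+=\N\setminus\{0\}$ and $x\monus d=\max(x-d,0)$. For sets of
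integers, $A+B=\{a+b:a\in A,\ b\in B\}$ and $KA=\{Ka:a\in A\}$. In sums, a
number stands for its singleton. Intervals $[a,b]$ are intervals of integers.

\subsection{The well of positivity}

Let $D_\Sigma$ be the instance with one element and all possible
$\Sigma$-atoms.

\begin{lemma}[{[M09]}; see also {[GM14]}]\label{well}
Oblivious Chase of a program over $\Sigma$ terminates on all instances if and
only if it terminates on $D_\Sigma$. The same holds for Semi-Oblivious Chase.
\end{lemma}

Let $\rho$ be any Datalog rule with head $J(x,y)$, and let $\C$ be the result
of the Oblivious Chase of $\T_0\cup\{\rho\}$ on $D_{\{E,J\}}$. Only (e) creates
elements or $E$-atoms, so every element has exactly one outgoing $E$-edge.
Hence (e) has at most one match for each value of $x$, and every element has at
most one child. We may therefore identify the elements of $\C$ with an initial
segment of $\N$, so that $0$ is the well and
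$$E(x,y)\quad\mbox{if and only if}\quad y=x\monus 1 .$$

\subsection{The problem to be reduced}

A {\em system} has variables $Z_1,\ldots,Z_m$, ranging over subsets of $\N_+$,
and consists of finitely many inclusions of the forms
$$Z_j\subseteq\{1\},\qquad Z_j\subseteq Z_k\cup Z_l,\qquad
  Z_j\subseteq Z_k+Z_l .$$
It is {\em solvable} if it has a solution in which $Z_1=\N_+$.

\begin{lemma}\label{systems}
Solvability of systems is co-r.e.-hard.
\end{lemma}

This is a reformulation of the theorem of [JO10]. Appendix A states that
theorem and gives the translation. For the rest of this section we fix a
system.

\subsection{Encoding the system as one inclusion}

An {\em expression} is built, using $+$ and $\cap$, from a variable $Y$
(ranging over subsets of $\N$), singletons $\{c\}$ with $c\in\mathbb Z$, and
the two basic expressions
$$B_c=\{d\in Y: c-d\in Y\},\qquad c\in\{1,3\}.$$
The value of an expression $\varphi$ is written $\varphi(Y)$. Call $Y$
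{\em proper} if $Y\cap[0,3]=\{0,1,3\}$. For proper $Y$ we have $B_1=\{0,1\}$
and $B_3=\{0,3\}$.

\begin{lemma}\label{finite}
For every nonempty finite $F\subseteq\mathbb Z$ one can compute an expression
whose value is $F$ for all proper $Y$.
\end{lemma}

\pf Adding copies of $B_1$ to a singleton gives all intervals. Suppose we have
$\{0,g\}$, with $g\geq2$. Then we also have
$$\{0,g-1\}=\big((\{0,g\}+\{0,1\})\cap[1,g]\big)-1 .$$
Intersect the sum of $g-1$ copies of $\{0,g\}$ with the sum of $g$ copies of
$\{0,g-1\}$. As $g$ and $g-1$ are coprime, the result is $\{0,g(g-1)\}$. For
$g\geq3$ we have $g(g-1)>g$, so starting from $B_3$ we get $\{0,g\}$ for every
$g\geq1$.

Now $\{0,g\}+[0,g-2]$ is the interval $[0,2g-2]$ without its middle point. The
set $F$ is the intersection of $[\min F,\max F]$ with shifts of such sets, one
for each missing point, with $g$ large enough.\eop

From now on we use nonempty finite sets freely in expressions. Put
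$$K=100m,\qquad t_j=10(m+j)\ \ (1\leq j\leq m),\qquad
  R=\{0,3,t_1,\ldots,t_m\}.$$
The {\em code} of sets $Z_1,\ldots,Z_m\subseteq\N_+$ is the proper set
$$\{1\}\ \cup\ (K\N+\{0,3\})\ \cup\ \bigcup_{j=1}^m(KZ_j+t_j).$$

\begin{lemma}[The encoding Lemma]\label{encoding}
One can compute an expression $\varphi$ such that a proper set $Y$ satisfies
$Y\setminus\{0,1\}\subseteq\varphi(Y)$ if and only if $Y$ is the code of a
solution of the system in which $Z_1=\N_+$.
\end{lemma}

\pf Say that $Y$ {\em passes} an expression if its value contains
$Y\setminus\{0,1\}$. We will list several expressions, and $\varphi$ will be
their intersection. Let $M=Y\cap(Y-3)$. The first three expressions are:
\begin{align*}
\varphi_1&= M+\{3,\,K,\,K+t_1,\ldots,K+t_m\},\\
\varphi_2&= Y+\{2,\,K,\,t_1-3,\ldots,t_m-3\},\\
\varphi_3&= \big(M\cap(Y-t_1)\big)+R-K.
\end{align*}

\noindent
{\bf Step 1.} {\em A proper $Y$ passes $\varphi_1,\varphi_2,\varphi_3$ if and
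only if it is a code with $Z_1=\N_+$.}\smallskip

Let $Y$ be a code. Then $M=K\N$, and $Y$ passes $\varphi_1$ because no $Z_j$
contains $0$. It passes $\varphi_2$: we have $3=1+2$, the other positive
elements of $K\N+\{0,3\}$ arise by adding $K$, and $Kn+t_j=(Kn+3)+(t_j-3)$.
Finally $\varphi_3(Y)=KZ_1+R-K$, so $Y$ passes $\varphi_3$ if and only if
$Z_1=\N_+$.

It remains to show that a proper $Y$ passing all three expressions is a code.
Call a number $d$ {\em regular} if $d=1$ or $d\bmod K\in R$. Regular numbers
are congruent to $0$, $1$ or $3$ modulo $10$. Notice that:
\begin{itemize}
\item[$(*)$] if $e$ is regular and not divisible by $K$, then $e+3$ is not
regular, and its residue modulo $K$ is $4$, $6$, or some $t_j+3$.
\end{itemize}
Suppose that $Y$ has an irregular element, and let $d$ be the least one. By
$\varphi_1$ we have $d=e+f$, where $e,e+3\in Y$ and
$f\in\{3,K,K+t_1,\ldots,K+t_m\}$. Since $e<d$, the number $e$ is regular. It is
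not divisible by $K$, as then $d$ would be regular. So $e+3$ is irregular by
$(*)$, and minimality of $d$ gives $d=e+3$. Thus $d\bmod K$ is $4$, $6$ or some
$t_j+3$.

By $\varphi_2$, one of the numbers $d-2$, $d-K$, $d-t_k+3$ is a smaller element
of $Y$, and so is regular. But modulo $K$ the first is $2$, $4$ or $t_j+1$, and
the second is $4$, $6$ or $t_j+3$. The third is $7$, $9$ or $6$ modulo $10$.
This is a contradiction.

So all elements of $Y$ are regular, and $M\subseteq K\N$ by $(*)$. Now
$\varphi_1$ shows that no $t_j$ belongs to $Y$. And $\varphi_3$ shows that
$Kn+3\in Y$ implies $K(n+1)\in M$, which means that $K(n+1)$ and $K(n+1)+3$ are
in $Y$. As $0,3\in Y$, we get $K\N+\{0,3\}\subseteq Y$. Hence $Y$ is the code
of the sets $Z_j=\{n:Kn+t_j\in Y\}$.\medskip

\noindent
{\bf Step 2.} {\em For each inclusion of the system there is an expression
which a code passes if and only if the inclusion holds.}\smallskip

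Let the left side of the inclusion be $Z_j$, and put $R_j=R\setminus\{t_j\}$.
The expression is $W+(R_j\cup F)$, with $W$ and $F$ as follows. In each case we
also give the value of $W$ on a code.

\begin{itemize}
\item For $Z_j\subseteq\{1\}$ take $F=\{K+t_j-1\}$ and
$$W=Y\cap(M+\{0,1\})=K\N\cup\{1\}.$$
\item For $Z_j\subseteq Z_k\cup Z_l$ take $F=\{t_j-t_k,\ t_j-t_l\}$ and
$$W=Y\cap(M+\{0,t_k,t_l\})=K\N\cup(KZ_k+t_k)\cup(KZ_l+t_l).$$
\item For $Z_j\subseteq Z_k+Z_l$ take $F=\{t_j-t_k-t_l\}$ and, writing $P_k$
for $Y\cap(M+\{0,t_k\})$,
$$W=(P_k+P_l)\cap(M+\{0,t_k+t_l\})=K\N\cup\big(K(Z_k+Z_l)+t_k+t_l\big).$$
\end{itemize}

The value of $W+(R_j\cup F)$ contains $K\N+R_j$, and so it contains all
elements of $Y\setminus\{0,1\}$ outside the residue class of $t_j$. Let us see
what it contains in this class. If $Z$ is the right side of the inclusion, then
in each case $W+F$ contributes exactly $KZ+t_j$.

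A contribution of $W+R_j$ needs an element of $W$ whose residue $s$ satisfies
$(t_j-s)\bmod K\in R_j$. This is false for $s=0$, and also for $s=1$, as
$t_j-1$ is $9$ modulo $10$. For $s=t_k+t_l$ we have $-30m<t_j-s<0$, which gives
a residue greater than all of $R$. For $s=t_k$ (and likewise $s=t_l$) the
number $t_j-s$ is a multiple of $10$ of absolute value less than $10m$. Its
residue is in $R_j$ only if $j=k$, and then the number added is $0$, which
belongs to $F$ anyway.

So the value of our expression meets the class of $t_j$ in $KZ+t_j$, and a code
passes it if and only if $Z_j\subseteq Z$.\eop

\subsection{The rule $\rho$}

Call an expression {\em positive} if all its singletons $\{c\}$ have $c\geq0$.
Every expression can be rewritten as $\psi-c$, with $\psi$ positive and
$c\in\N$, using
\begin{align*}
(\psi-c)+(\psi'-c')&=(\psi+\psi')-(c+c'),\\
(\psi-c)\cap(\psi'-c')&=\big((\psi+c')\cap(\psi'+c)\big)-(c+c').
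\end{align*}
Write the expression $\varphi$ of Lemma~\ref{encoding} in this way, as
$\psi-s$. Let also
$$\psi_0=(Y+\cdots+Y)+3\qquad\mbox{($K$ copies of $Y$).}$$

Let $E^c(u,v)$ be the conjunctive query saying that there is an $E$-path of
length $c$ from $u$ to $v$. For $c=0$ this means that the variables $u$ and $v$
are identified. We translate each positive expression $\chi$ into a conjunctive
query $Q_\chi(u,v)$:
\begin{align*}
Q_{\{c\}}(u,v)&= E^c(u,v),\\
Q_Y(u,v)&= \exists w\;\; J(u,w),\,E(v,w),\\
Q_{B_c}(u,v)&= \exists w\;\; Q_Y(u,v),\,Q_Y(v,w),\,E^c(u,w),\\
Q_{\chi+\chi'}(u,v)&= \exists w\;\; Q_\chi(u,w),\,Q_{\chi'}(w,v),\\
Q_{\chi\cap\chi'}(u,v)&= Q_\chi(u,v),\,Q_{\chi'}(u,v).
\end{align*}
Thus a number $d\in Y$ stands for a jump of length $d+1$. The fourth rule of
our program, in which the quantified variables of the queries become distinct
body variables, is:\medskip

\noindent
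($\rho$)~~ $E(x,u),\ Q_{\psi_0}(u,y),\ Q_\psi(u,w),\ E^s(y,w)\ \Rightarrow\
J(x,y)$.

\begin{lemma}\label{main}
$\C$ is infinite if and only if the system is solvable.
\end{lemma}

\pf Suppose first that the system is solvable, and let $Y$ be the code of a
solution with $Z_1=\N_+$. Since $Y$ contains $K\N$ and $1$, we have
$\psi_0(Y)=\{3,4,\ldots\}$. So, by Lemma~\ref{encoding}, every
$d\in Y\setminus\{0,1\}$ satisfies $d\in\psi_0(Y)$ and $d+s\in\psi(Y)$. We
prove by induction on $x\in\N$ that
\begin{center}
$x$ is an element of $\C$, and $J(x,x\monus(d+1))$ holds for all $d\in Y$.
\end{center}
For $x=0$ this is the atom $J(0,0)$. Let $x>0$. The hypothesis for $x-1$ and
$d=3$ shows that (e) creates $x$. The hypothesis also gives, by induction on a
positive expression $\chi$, that
\begin{center}
$Q_\chi(u,u\monus e)$ holds for all $u<x$ and all $e\in\chi(Y)$.
\end{center}
Indeed, for $Y$ take $w=u\monus(e+1)$, for $B_c$ take $w=u\monus c$, and for
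sums use $(u\monus e)\monus e'=u\monus(e+e')$. Singletons and intersections are
immediate.

Now the jumps from $x$ for $d=0$ and $d=1$ come from (d1) and (d2). For any
other $d\in Y$ apply $\rho$, with $u=x-1$, $y=u\monus d$ and $w=u\monus(d+s)$.
This completes the induction, and so $\C$ is infinite.\smallskip

Conversely, suppose that $\C$ is infinite. We first check that jumps lead
towards the well:
\begin{equation}\label{down}
J(x,y)\mbox{ implies } y\leq x\monus1,\qquad
Q_\chi(u,v)\mbox{ implies } v\monus1\leq u\monus1 .
\end{equation}
At any stage of the chase the first statement implies the second, by induction
on $\chi$. The first is true initially and is preserved by (d1) and (d2). When
$\rho$ is applied, $y=v\monus3$ for some $v$ with $Q_{Y+\cdots+Y}(u,v)$. So
$y\leq v\monus1\leq u\monus1\leq x\monus1$, and (\ref{down}) follows. In
particular, $Q_\chi(u,v)$ and $v\geq2$ imply $v\leq u$.

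Define
$$Y=\{d\in\N:\ J(y+d+1,y)\mbox{ holds for infinitely many } y\}.$$
We claim that, for positive $\chi$ and $e\in\N$,
\begin{equation}\label{far}
\mbox{if $Q_\chi(v+e,v)$ holds for infinitely many $v$, then $e\in\chi(Y)$.}
\end{equation}
We use induction on $\chi$. For singletons and for $Y$ the claim follows from
the definitions, and for intersections from the hypothesis. For a sum and
$v\geq2$, the witness $w$ lies in $[v,v+e]$ by (\ref{down}). So some value of
$w-v$ occurs infinitely often, and the hypothesis applies to both summands. For
$B_c$ and $v\geq c+2$ the witness is $w=v+e-c\geq2$, and $w\leq v$ by
(\ref{down}). So $c-e\geq0$, and the case of $Y$ shows that both $e$ and $c-e$
are in $Y$. This proves (\ref{far}).

Rules (d1) and (d2) give $0,1\in Y$. Every element has a child, so the body of
(e) holds everywhere and $3\in Y$. Take any $d\in Y\setminus\{0,1\}$. For $y>s$
an atom $J(y+d+1,y)$ can only be derived by $\rho$, with $u=y+d$ and $w=y-s$.
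There are infinitely many such atoms, so (\ref{far}) gives $d\in\psi_0(Y)$ and
$d+s\in\psi(Y)$. The first fact implies $d\geq3$, so $Y$ is proper. The second
says that $d\in\varphi(Y)$. By Lemma~\ref{encoding} the system is solvable.\eop

\subsection{Other versions of chase, and other signatures}\label{others}

If the system is not solvable then, by Lemmas \ref{main} and \ref{well},
Oblivious Chase terminates on all instances. So do the other three versions.

If it is solvable then, as in [GM14], attach one edge to the well and consider
$D=\{E(0,0),J(0,0),E(1,0)\}$. The infinite structure $\C$ is a model of $D$ and
of the program. It is universal: following its construction, we can map it into
any such model, keeping $0$ and $1$ fixed and choosing witnesses for
$2,3,\ldots$ A finite universal model would therefore give a homomorphism
$\C\to\C$ which fixes $1$ and has finite image. But the only $E$-edge entering
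an element $x\geq1$ comes from $x+1$, so this homomorphism would fix all
$x\geq1$. Hence there is no finite universal model, and no version of chase
terminates on $D$. Together with Lemma~\ref{systems} this proves
Theorem~\ref{lower}.\smallskip

Now let $A$ be a relation of arity at least three. Replace $E(x,y)$ by
$A(x,y,\ldots,y)$, and $J(x,y)$ by $A(x,\ldots,x,y)$, in all four rules. An
$A$-atom has both these shapes only if all its arguments are equal. By
(\ref{down}), whose proof does not need $\C$ to be infinite, the only loops of
$\C$ are $E(0,0)$ and $J(0,0)$. So the translation creates no new matches, and
the chase of the new program on its well is the translation of $\C$. The two
paragraphs above apply unchanged. This proves the undecidability part of
Corollary~\ref{dichotomy}.

\section{Proof of Theorem \ref{upper}}\label{sec:upper}

Let $\T$ be a single-head program over a signature $\Sigma$ consisting of a
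binary relation $E$ and some unary relations. Apart from Datalog rules, $\T$
can have rules of three kinds: {\em $\li$-rules}, with head $\exists z\,E(z,x)$;
{\em $\lo$-rules}, with head $\exists z\,E(x,z)$; and {\em detached} rules,
whose frontier is empty. We call $v$ an {\em $\li$-neighbour} of $u$ if
$E(v,u)$, and an {\em $\lo$-neighbour} of $u$ if $E(u,v)$.

\subsection{Chase as a tree of words}

Let $U$ be one of the two languages $\{\li,\lo\}^*$ and $\li^*\cup\lo^*$. The
first will serve for Semi-Oblivious Chase and the second for Standard Chase.
Define $\C=\C(\T,U)$ as the least structure, with elements in $U$, such that:
\begin{enumerate}
\item[(i)] the empty word $\eps$ is an element, and every atom over $\eps$
alone is true;
\item[(ii)] the Datalog rules of $\T$ are satisfied;
\item[(iii)] if $c\in\{\li,\lo\}$, the body of a $c$-rule has a match with
$x=w$, and $wc\in U$, then $wc$ is an element and a $c$-neighbour of $w$.
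\end{enumerate}
The edges required by (iii) are the {\em tree edges}. The set of elements is
closed under prefixes. Notice that $\C$ is a model of $\T$. Heads of detached
rules are satisfied at $\eps$. And if $w\in U$ but $wc\notin U$, then $w$ ends
with the letter other than $c$, so the parent of $w$ is its $c$-neighbour.

A map $h$, from a prefix-closed set $P$ of elements to $\C$, is
{\em admissible} if $h(\eps)=\eps$ and $h$ sends each tree edge inside $P$ to
an edge of $\C$, preserving its direction.

\begin{lemma}\label{extend}
Every admissible map extends to a homomorphism $\C\to\C$.
\end{lemma}

\pf Follow a step by step construction of $\C$. The atoms over $\eps$ are
preserved. An atom derived by a Datalog rule from preserved atoms is preserved,
by (ii). Suppose that $wc$ is created. If $wc\in P$, then its tree edge is
preserved by assumption. Otherwise, the body of the rule used holds at $h(w)$.
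As $\C$ is a model, $h(w)$ has a $c$-neighbour, which we take as $h(wc)$.\eop

For elements $w=c_1\cdots c_n$ and $v$ write $w\preceq v$ if there are elements
$\eps=v_0,v_1,\ldots,v_n=v$ such that each $v_k$ is a $c_k$-neighbour of
$v_{k-1}$. Such a walk is an admissible map on the prefixes of $w$. So some
homomorphism $\C\to\C$ fixes $\eps$ and sends $w$ to $v$. This has three
consequences.
\begin{enumerate}
\item[(a)] If $w\preceq v$ and $w$ is a $c$-neighbour of $\eps$, then so is
$v$.
\item[(b)] If $w\preceq v$, $w\alpha$ is an element and $v\alpha\in U$, then
$v\alpha$ is an element and $w\alpha\preceq v\alpha$. Indeed, if $\alpha$ is a
letter $c$, then the body of a $c$-rule holds at $w$, hence at $v$, and (iii)
applies. For longer $\alpha$ use induction.
\item[(c)] If $w\alpha$ is an element, then so is $\alpha$, and
$w\alpha\preceq\alpha$. This is (b) for $v=\eps$, since the loop at $\eps$
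gives $w\preceq\eps$.
\end{enumerate}

\subsection{A finite chase is almost a tree}

\begin{lemma}[No shortcuts]\label{shortcut}
If $\C$ is finite, then no element $c\alpha$, with $c$ a letter and $\alpha$
nonempty, is a $c$-neighbour of $\eps$.
\end{lemma}

\pf Suppose $c\alpha$ is one. All words $c\alpha^n$ are in $U$, because if
$U=\li^*\cup\lo^*$ then $\alpha$ is a power of $c$. We show that for every
$n\geq1$ the word $c\alpha^n$ is an element and a $c$-neighbour of $\eps$. If
this is true for $n$, then $c\preceq c\alpha^n$. By (b), $c\alpha^{n+1}$ is an
element and $c\alpha\preceq c\alpha^{n+1}$. By (a) it is a $c$-neighbour of
$\eps$. So $\C$ is infinite.\eop

Consider an edge $E(u,v)$. Write $u=p\alpha$ and $v=p\beta$, where $p$ is the
longest common prefix of $u$ and $v$. Call the edge {\em local} if both
$\alpha$ and $\beta$ have length at most $3$, or if one of $u,v$ has length at
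most $1$.

\begin{lemma}\label{local}
If $\C$ is finite, then all its edges are local.
\end{lemma}

\pf Suppose $E(u,v)$ is not local. Reversing $E$ everywhere exchanges $\li$
with $\lo$ and $u$ with $v$. So we may assume that $|\beta|\geq4$. We also know
that $|u|\geq2$.

Send $p\beta'$ to $\beta'$, for every prefix $\beta'$ of $\beta$, and send all
other prefixes of $u$ and $v$ to $\eps$. By (c) this is an admissible map. It
sends $u$ to $\eps$ and $v$ to $\beta$, so by Lemma~\ref{extend} the element
$\beta$ is an $\lo$-neighbour of $\eps$. By (c) and (a), so is every suffix of
$\beta$. By Lemma~\ref{shortcut}, no suffix of length at least two begins with
$\lo$. Hence the suffix of length four is $\li\li\li\li$ or $\li\li\li\lo$.

We have $\li\li\li\li\preceq\li\li$ and $\li\li\preceq\li$ by (c). We also have
$\li\li\li\lo\preceq\li\li$, by the walk $\eps,\li,\li\li,\li\li\li,\li\li$. So
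in both cases (a) gives
$$E(\eps,\li\li)\qquad\mbox{and}\qquad E(\eps,\li).$$

Now define $h$ on all of $\C$ by
$$h(t)=\begin{cases}
\li\li & \mbox{if } t=u,\\
\li & \mbox{if $E(u,t)$ is a tree edge},\\
\eps & \mbox{otherwise.}
\end{cases}$$
As $|u|\geq2$, we have $h(\eps)=\eps$. A tree edge leaving $u$ is sent to
$E(\li\li,\li)$, and a tree edge entering $u$ to $E(\eps,\li\li)$. A tree has
no triangles, so every other tree edge is sent to $E(\eps,\eps)$,
$E(\li,\eps)$ or $E(\eps,\li)$. All these are edges of $\C$. So $h$ is
admissible and, by Lemma~\ref{extend}, it is a homomorphism.

Since $|\beta|\geq4$, we have $h(v)=\eps$. So $E(u,v)$ is sent to
$E(\li\li,\eps)$, which contradicts Lemma~\ref{shortcut}.\eop

\begin{lemma}\label{decide}
For both choices of $U$ it is decidable, given $\T$, whether $\C(\T,U)$ is
finite.
\end{lemma}

\pf By Lemma~\ref{local} and minimality, $\C(\T,U)$ is finite if and only if
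some finite structure with elements in $U$, and with only local edges,
satisfies (i)--(iii). Such a structure is described by the following finite
sets of words:
\begin{itemize}
\item its domain and its unary relations;
\item the sets $\{p:E(p\alpha,p\beta)\}$, one for each pair $\alpha,\beta$ of
words of length at most $3$;
\item the sets $\{v:E(r,v)\}$ and $\{v:E(v,r)\}$, for $r\in\{\eps,\li,\lo\}$.
\end{itemize}
The relation $E$ is first order definable from these sets and the two successor
functions $w\mapsto w\li$ and $w\mapsto w\lo$, and $U$ is a regular language.
So the existence of such a structure is expressed by a sentence, computable
from $\T$, of the weak monadic second order theory of two successors. This
theory is decidable ([TW68], [D70]).\eop

\subsection{The case of Semi-Oblivious and Oblivious Chase}\label{semi}

Let $S$ be the result of Semi-Oblivious Chase of $\T$ on $D_\Sigma$. We view
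its nulls as Skolem terms whose arguments are the values of the frontier. Then
$S$ is finite if and only if these terms have bounded depth. Let
$\C=\C(\T,\{\li,\lo\}^*)$.

Map $S$ to $\C$ by sending the well and the nulls of detached rules to $\eps$,
and a null created by a $c$-rule at $x$ to the image of $x$ followed by $c$. By
induction on the chase this is a homomorphism. It sends a term of depth $n$ to
a word of length at least $n-1$. In the other direction, send $\eps$ to the
well, and send $wc$ to the null created at the image of $w$ by the rule that
first created $wc$. This is again a homomorphism, and it sends words of length
$n$ to terms of depth $n$.

So $S$ is finite if and only if $\C$ is. Lemmas \ref{well} and \ref{decide} now
give Theorem~\ref{upper} for Semi-Oblivious Chase.

If $S$ is infinite, then Oblivious Chase does not terminate either. If $S$ is
finite, then termination of Oblivious Chase comes down to acyclicity of a graph
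computable from $S$. This is proved in Appendix B.

\subsection{The case of all--instances--all--paths Standard Chase}

Lemma~\ref{well} is false for Standard Chase, but over our signature it has a
substitute. Let $\T'$ be obtained from $\T$ by adding the atoms $E(x,x')$ and
$E(y',y)$, with $x',y'$ fresh, to the body of every Datalog rule with head
$E(x,y)$ (where $x$ and $y$ may be the same variable). A Datalog rule of $\T'$
never gives an element its first outgoing edge, or its first incoming one.

\begin{lemma}\label{standard}
Standard Chase of $\T$ has an infinite sequence of steps on some instance if
and only if $\C(\T',\li^*\cup\lo^*)$ is infinite.
\end{lemma}

\pf Write $\C$ for $\C(\T',\li^*\cup\lo^*)$. A {\em source} is an element with
no incoming edge, and a {\em sink} is one with no outgoing edge.

Suppose $\C$ is infinite. Let $D$ consist of the atoms over $\eps$ and of those
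of the tree edges $E(\li,\eps)$, $E(\eps,\lo)$ which occur in $\C$. Build $\C$
from $D$, one new atom at a time. By the definition of $\T'$, at every moment
the longest word of $\li^+$ present is a source, and the longest word of
$\lo^+$ present is a sink. New elements are created only by an $\li$-rule at
the former and by an $\lo$-rule at the latter. So each step adds a head that
was not satisfied, and we have an infinite Standard Chase sequence of $\T$.

Conversely, take an infinite Standard Chase sequence of $\T$ on any instance.
Each detached rule is used at most once. A step of an $\li$-rule is applied at
a source, which stops being one, and it creates a new source which is not a
sink. So it changes neither the number of sources nor the number of sinks. The
same is true for $\lo$-rules. Datalog steps can only decrease the two numbers.
Hence there is a stage $D'$ after which no detached rule is used and both
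numbers stay constant. All later steps are then applications of rules of $\T'$.

Put $h(x)=\eps$ for $x$ in $D'$, and $h(z)=h(x)c$ if $z$ is later created by a
$c$-rule at $x$. An $\li$-rule is applied only at a source, which is either in
$D'$ or was itself created by an $\li$-rule. The situation for $\lo$-rules is
symmetric. So all values of $h$ are in $\li^*\cup\lo^*$, and by induction on
the sequence $h$ is a homomorphism into $\C$.

The sequence creates infinitely many elements, $D'$ is finite, and each element
has at most two children. So the values of $h$ have unbounded length, and $\C$
is infinite.\eop

Together with Lemma~\ref{decide} this settles the case of Standard Chase, and
completes the proofs of Theorem~\ref{upper} and Corollary~\ref{dichotomy}.

\section{References}

{\small
\noindent
[BFO20] B. Bednarczyk, R. Ferens, P. Ostropolski-Nalewaja, {\em All-instances
oblivious chase termination is undecidable for single-head binary TGDs}; Proc.
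of IJCAI 2020, 1719--1725.

\noindent
[CGLT25] D. Carral, L. Gerlach, L. Larroque, M. Thomazo, {\em Restricted chase
termination: you want more than fairness}; Proc. ACM Manag. Data 3(2), Article
109, 2025.

\noindent
[CGP15] M. Calautti, G. Gottlob, A. Pieris, {\em Chase termination for guarded
existential rules}; Proc. of PODS 2015.

\noindent
[CP19] M. Calautti, A. Pieris, {\em Oblivious chase termination: the sticky
case}; Proc. of ICDT 2019.

\noindent
[D70] J. Doner, {\em Tree acceptors and some of their applications}; Journal of
Computer and System Sciences 4 (1970), 406--451.

\noindent
[DNR08] A. Deutsch, A. Nash, J. Remmel, {\em The chase revisited}; Proc. of
PODS 2008.

\noindent
[GLMO25] L. Gerlach, L. Larroque, J. Marcinkowski, P. Ostropolski-Nalewaja,
{\em About the multi-head linear restricted chase termination}; Proc. of KR
2025.

\noindent
[GM14] T. Gogacz, J. Marcinkowski, {\em All--instances termination of chase is
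undecidable}; Proc. of ICALP 2014.

\noindent
[GMP20] T. Gogacz, J. Marcinkowski, A. Pieris, {\em All-instances restricted
chase termination}; Proc. of PODS 2020; arXiv:1901.03897.

\noindent
[JO09] A. Je\.z, A. Okhotin, {\em Equations over sets of natural numbers with
addition only}; Proc. of STACS 2009.

\noindent
[JO10] A. Je\.z, A. Okhotin, {\em Conjunctive grammars over a unary alphabet:
undecidability and unbounded growth}; Theory of Computing Systems 46 (2010),
27--58.

\noindent
[JO11] A. Je\.z, A. Okhotin, {\em One-nonterminal conjunctive grammars over a
unary alphabet}; Theory of Computing Systems 49 (2011), 319--342.

\noindent
[LM26] L. Larroque, Q. Mani\`ere, {\em Will my favorite chases terminate if
evaluating conjunctive queries does? One does not simply decide this};
arXiv:2605.12349 (2026).

\noindent
[M99] J. Marcinkowski, {\em Achilles, turtle, and undecidable boundedness
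problems for small DATALOG programs}; SIAM Journal on Computing 29 (1999),
231--257.

\noindent
[M09] B. Marnette, {\em Generalized schema-mappings: from termination to
tractability}; Proc. of PODS 2009.

\noindent
[O01] A. Okhotin, {\em Conjunctive grammars}; Journal of Automata, Languages
and Combinatorics 6 (2001), 519--535.

\noindent
[OR12] A. Okhotin, P. Rondogiannis, {\em On the expressive power of univariate
equations over sets of natural numbers}; Information and Computation 212
(2012), 1--14.

\noindent
[TW68] J. W. Thatcher, J. B. Wright, {\em Generalized finite automata theory
with an application to a decision problem of second-order logic}; Mathematical
Systems Theory 2 (1968), 57--81.
\par}

\section{Appendix A. Proof of Lemma \ref{systems}}

Conjunctive grammars are context-free grammars with intersection. Such a
grammar over $\{a\}$ is in {\em binary normal form} if its productions have the
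forms
$$A\to a\qquad\mbox{and}\qquad
  A\to B_1C_1\,\&\,\cdots\,\&\,B_kC_k\quad(k\geq1).$$
A production of the second form generates a word if, for every $l\leq k$, this
word is a concatenation of a word generated by $B_l$ and a word generated by
$C_l$. We use two published results.
\begin{itemize}
\item For every fixed conjunctive language $L_0\subseteq a^*$, it is
co-r.e.-complete to decide whether a given conjunctive grammar over $\{a\}$
generates $L_0$ [JO10].
\item Membership is decidable for conjunctive grammars, and a grammar that does
not generate the empty word can be effectively put in binary normal form [O01].
\end{itemize}
So it is co-r.e.-hard to decide whether a grammar in binary normal form
generates $a^+$.

Given such a grammar, take a variable $Z_A$ for each nonterminal $A$, with
$Z_1$ belonging to the start symbol, and a variable $Z_p$ for each production
$p$. For $p$ of the first form write $Z_p\subseteq\{1\}$. For $p$ of the second
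form write $Z_p\subseteq Z_{B_l}+Z_{C_l}$, for each $l\leq k$. Finally, using
binary unions and auxiliary variables, say that $Z_A$ is contained in the union
of the sets $Z_p$ over all productions $p$ of $A$. If $A$ has no productions,
write $Z_A\subseteq Z_A+Z_A$, which forces a subset of $\N_+$ to be empty.

The sets of lengths of the words generated by the nonterminals and by the
productions extend to a solution. Conversely, in any solution $n\in Z_A$
implies that $A$ generates $a^n$. This follows by induction on $n$, since both
summands in a decomposition of $n$ are positive, and hence smaller than $n$. So
the system is solvable if and only if the grammar generates $a^+$.\eop

\section{Appendix B. Theorem \ref{upper} for Oblivious Chase}

Let $S$ be as in Subsection~\ref{semi}, and suppose it is finite, so that we
can compute it. Let $O$ be the result of Oblivious Chase on $D_\Sigma$. Its
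nulls are Skolem terms whose arguments are the values of all body variables.
Recursively forgetting the arguments outside the frontier gives a homomorphism
$\pi:O\to S$.

Define a graph $G$ on the nulls of $S$. There is an arc from $s$ to $t$ if some
match in $S$ of the body of a rule has $s$ among its values, and $t$ is a
Skolem term that this rule introduces for this match. We show that $O$ is
finite if and only if $G$ is acyclic. By Lemma~\ref{well} this is all we need.

If a null $e$ is an argument of a null $e'$ of $O$, then $G$ has an arc from
$\pi(e)$ to $\pi(e')$. So if $G$ is acyclic, then the terms of $O$ have bounded
depth and $O$ is finite.

For the converse, call a homomorphism $\sigma:S\to O$ a {\em section} if
$\pi\circ\sigma$ is the identity. A section can be built by following the
construction of $S$: the nulls created by a match $g$ are sent to the nulls
that the same rule creates in $O$ for the match $\sigma\circ g$. In particular
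$\pi$ is onto.

\begin{lemma}\label{section}
Every null $e$ of $O$ lies in the image of some section.
\end{lemma}

\pf Each null is created together with one atom, its {\em birth atom}. Take the
birth atom of $e$, then that of the frontier element of this atom, and so on,
until the well or an atom of a detached rule is reached. The map $\pi$ is
injective on the elements of these atoms: along the chain their images have
decreasing depths, and two nulls of one detached atom have different Skolem
symbols. It also sends birth atoms to birth atoms.

On the images of these elements let $\sigma$ be the inverse of $\pi$. Define
$\sigma$ on the other nulls as above. The birth atoms of the prescribed nulls
are preserved by construction, and all other atoms are preserved by induction
on the construction of $S$.\eop

Suppose that $G$ has an arc from $s$ to $t$, witnessed by a match $g$, and let
$\pi(e)=s$. By Lemma~\ref{section} there is a section $\sigma$ with
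$\sigma(s)=e$. The match $\sigma\circ g$ creates in $O$ a null $e'$ which has
$e$ as an argument and satisfies $\pi(e')=t$. If $G$ has a cycle, we can repeat
this forever and obtain deeper and deeper terms. So $O$ is infinite.\eop

\end{document}
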